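# A SHARP THRESHOLD FOR GLOBAL CONVERGENCE OF THE MODIFIED LAGRANGIAN ALGORITHM ON CONVEX MINIMAX PROBLEMS WITH INEQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The modified Lagrangian function (MLF) algorithm of He and Zhao minimizes a sum of exponentials, updates the multipliers and an estimate of the optimal value, and multiplies a controlling parameter by $\eta\in(0,1)$. We prove that $\eta=1/2$ is the exact threshold for its global convergence on convex problems with a Slater point and a finite optimal value. For $\eta\le 1/2$, the value estimates converge R-linearly from every start, even if the subproblems are solved only within a constant factor. So do the objective error and infeasibility of the averaged iterates, and the iterates themselves if the objective functions are strongly convex. For every $\eta>1/2$, there is a nondegenerate strongly convex quadratic problem in two variables on which the exact algorithm can oscillate forever.

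We also find the local rate, without convexity, at a nondegenerate solution with an active constraint. If the initial value estimate is close but not exact, and the initial parameter is small enough, convergence is linear and not superlinear. The constraint multipliers then converge to the optimal ones exactly when the latter sum to less than $\eta/(1-\eta)$.

**AMS Subject Classification:** 90C47, 90C25, 65K05

**Key Words:** modified Lagrangian function, minimax problems, inequality constraints, global convergence, sharp threshold

## 1. Introduction

We study the constrained minimax problem

$$\min\ F(x)=\max_{1\le i\le m}f_i(x)\quad\text{s.t.}\quad g_j(x)\le0,\quad j=1,\dots,l, \tag{1}$$

where $f_i,g_j:\mathbb R^n\to\mathbb R$ and $m,l\ge1$. A classical way to replace (1) by smooth unconstrained problems is the exponential multiplier method, see Kort and Bertsekas [6], Bertsekas [2] and, for minimax problems, Polyak [12]. For convex programs, Tseng and Bertsekas [14] proved convergence of its multipliers and asymptotic optimality of its averaged iterates. Inexact and regularized versions are treated by Eckstein [4] and Laude [7]. These analyses use the Bregman proximal structure of the multiplier update.

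Another approach treats the optimal value as an unknown and updates an estimate of it, see Morrison [10], Lin, Nadarajah and Soheili [9], Aravkin et al. [1] and Deng, Lan and Lin [3]. The usual analysis of these level methods keeps the estimates on one side of the optimal value.

He and Zhao [5] combined the two ideas in the modified Lagrangian function

$$G(x,u,v,z,t)=t\Big(\sum_{i=1}^m u_ie^{(f_i(x)-z)/t}+\sum_{j=1}^l v_je^{g_j(x)/t}\Big),\qquad t>0. \tag{2}$$

Their algorithm minimizes $G$ in $x$, updates $u,v,z$, and replaces $t$ by $\eta t$, where any $\eta\in(0,1)$ is allowed. Their analysis is local and announces Q-superlinear convergence. Neither of the theories above applies to this algorithm: its multipliers may diverge, and its estimates $z$ may cross the optimal value repeatedly.

This paper determines when the algorithm converges and how fast.

1. On convex problems with a Slater point and a finite optimal value, it converges R-linearly from every start if $t$ is at least halved at each step (Theorem 1). Convergence refers to the value estimates and to the objective error and infeasibility of the averaged iterates. It also holds for the iterates when the $f_i$ are strongly convex. Each subproblem need only be solved within a fixed factor.
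2. The constant $1/2$ is sharp, already for two strongly convex quadratic objectives and two strongly convex quadratic constraints in the plane (Theorem 3).
3. Near a nondegenerate solution with an active constraint, the estimates follow Nesterov's momentum recursion [11] with momentum $\eta$, up to higher order terms. For a close but inexact initial estimate and a small enough initial parameter, this gives the exact rate, which is linear, and a second threshold for the multipliers (Theorem 2).

The number $1/2$ arises as follows. Put $\theta=\eta/(1-\eta)$. After a rise of size $M$ in $z$, the multipliers can carry $z$ up by a further $\theta M$. The information lost during that overshoot can then let $z$ fall by $\theta^2M$ below the level reached by the rise. The next rise can be larger than the first exactly when $\theta>1$. Cycles are known for other momentum methods, see Lessard, Recht and Packard [8]. To our knowledge, no global convergence result was known for the MLF algorithm.

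Section 2 states the algorithm and its basic properties. Section 3 proves the convergence results, and Section 4 constructs the oscillating example.

We use the notation $g(x)=\max_jg_j(x)$, $[a]_\pm=\max\{\pm a,0\}$, $\log^+a=[\log a]_+$, and

$$L(x,u,v)=\sum_iu_if_i(x)+\sum_jv_jg_j(x).$$

The optimal value of (1) is $F^*$, and $\|\cdot\|$ is the Euclidean norm.

## 2. The MLF Algorithm and the Properties of Its Iterates

The global theorem needs only the following condition.

(a) All $f_i,g_j$ are convex, $F^*$ is finite, and $g(\hat x)<0$ for some $\hat x$.

Apply [13, Theorem 28.2] to the epigraph form of (1). Under (a), it gives $u^*\ge0$ with $\sum_iu_i^*=1$ and $v^*\ge0$ such that

$$L(x,u^*,v^*)\ge F^*\quad\text{for all }x. \tag{3}$$

The local theorem instead uses the following conditions at a feasible point $x^*$. Put $z^*=F(x^*)$, $I_1=\{i:f_i(x^*)=z^*\}$ and $I_2=\{j:g_j(x^*)=0\}$.

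(b) All functions are twice continuously differentiable near $x^*$, and $\nabla_xL(x^*,u^*,v^*)=0$. Here $\sum_iu_i^*=1$, and $u^*,v^*$ vanish outside $I_1,I_2$.

(c) $I_2\ne\emptyset$, $u_i^*>0$ for $i\in I_1$, and $v_j^*>0$ for $j\in I_2$.

(d) The vectors $(\nabla f_i(x^*),-1)$, $i\in I_1$, and $(\nabla g_j(x^*),0)$, $j\in I_2$, are linearly independent.

(e) $d^T\nabla_x^2L(x^*,u^*,v^*)d>0$ for every $d\ne0$ orthogonal to all $\nabla f_i(x^*)$, $i\in I_1$, and all $\nabla g_j(x^*)$, $j\in I_2$.

In both settings we write $\Lambda=\sum_jv_j^*$.

**Remark 1.** In [5] the active gradients themselves are assumed independent. This contradicts the Kuhn-Tucker equation in (b). Condition (d) is the standard replacement.

**Algorithm 1.**

*Step 1.* Choose $K\ge1$, $t_0>0$, $z_0\in\mathbb R$, and positive vectors $u^0,v^0$ with $\sum_iu_i^0=1$. Set $k=0$.

*Step 2.* Find $x^k$ such that $G(x^k,u^k,v^k,z_k,t_k)\le K\inf_xG(x,u^k,v^k,z_k,t_k)$.

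*Step 3.* Choose $t_{k+1}\in(0,t_k)$ and set

$$z_{k+1}=t_k\log\sum_iu_i^ke^{f_i(x^k)/t_k},\qquad u_i^{k+1}=u_i^ke^{(f_i(x^k)-z_{k+1})/t_k},\qquad v_j^{k+1}=v_j^ke^{g_j(x^k)/t_k}.$$

*Step 4.* Increase $k$ by one and return to Step 2.

The algorithm of [5], without its stopping test, is the case $K=1$, $t_{k+1}=\eta t_k$. Adding one constant to all $f_i$ and to $z_0$ only shifts the $z_k$, so the requirement $z_0>0$ in [5] is immaterial. Under (a), inequality (3) shows that the infimum in Step 2 is positive. Thus Step 2 can always be carried out when $K>1$.

The updates give

$$f_i(x^k)=z_{k+1}+t_k\log\frac{u_i^{k+1}}{u_i^k},\qquad g_j(x^k)=t_k\log\frac{v_j^{k+1}}{v_j^k}. \tag{4}$$

Set $c=\log(K(m+l))$, $V_k=\sum_jv_j^k$, and

$$\xi_k=t_k\log^+V_k,\qquad \mu_k=z_{k+1}-z_k,\qquad \nu_k=t_k\log V_{k+1},\qquad M_k=\max\{\mu_k,\nu_k\}.$$

Define the *exponents*

$$P_i^k(x)=f_i(x)+t_k\log u_i^k-z_k,\qquad Q_j^k(x)=g_j(x)+t_k\log v_j^k,$$

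and let $H_k(x)$ be the largest of these $m+l$ numbers.

**Proposition 1.** *We have $P_i^k(x^k)\le\mu_k$ and $Q_j^k(x^k)\le\nu_k$. For every $x$,*

$$H_k(x^k)\le M_k\le H_k(x)+ct_k\le\max\{F(x)-z_k,\ g(x)+\xi_k\}+ct_k. \tag{5}$$

*Proof.* The two sums in (2), evaluated at $x^k$, equal $e^{\mu_k/t_k}$ and $e^{\nu_k/t_k}$. This gives the first assertions. By Step 2, their total is at most $K(m+l)e^{H_k(x)/t_k}$. Finally, $u_i^k\le1$ and $t_k\log v_j^k\le\xi_k$. □

Following [14], we average with weights $1/t_s$. For $k\le h$, put

$$\tau_{k,h}=\Big(\sum_{s=k}^h\frac1{t_s}\Big)^{-1},\qquad \bar x^{k,h}=\tau_{k,h}\sum_{s=k}^h\frac{x^s}{t_s},\qquad \bar z_{k,h}=\tau_{k,h}\sum_{s=k}^h\frac{z_{s+1}}{t_s},$$

and write $\bar x^h=\bar x^{0,h}$.

**Proposition 2.** *Suppose that all functions are convex, and let $\tau=\tau_{k,h}$. Then*

$$f_i(\bar x^{k,h})\le\bar z_{k,h}-\tau\log u_i^k,\qquad g_j(\bar x^{k,h})\le\tau\log^+V_{h+1}-\tau\log v_j^k, \tag{6}$$

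$$M_k\le ct_k+\max\big\{\bar z_{k,h}-z_k,\ \ \tau\log^+V_{h+1}+(1-\tau/t_k)\xi_k\big\}. \tag{7}$$

*Proof.* Divide (4) at step $s$ by $t_s$, sum over $s=k,\dots,h$, and apply Jensen's inequality. This proves (6). Since $\tau\le t_k$, (6) bounds every $P_i^k(\bar x^{k,h})$ by the first entry of the maximum in (7), and every $Q_j^k(\bar x^{k,h})$ by the second. Now use (5). □

Inequality (7) tests the $k$-th subproblem against an average that includes *later* iterates. This is what will limit the fall of the estimates.

**Proposition 3.** *Assume (a), $F^*=0$ and $t_{k+1}\le t_k/2$. Define*

$$D_k=-\sum_iu_i^*\log u_i^k+\sum_jv_j^*(\log^+V_k-\log v_j^k)\ge0,\qquad d_k=t_kD_k.$$

*Then*

$$L(x^k,u^*,v^*)+2d_{k+1}+[z_{k+1}]_-\le[z_{k+1}]_++d_k+\Lambda[M_k]_+. \tag{8}$$

*Proof.* By (4),

$$L(x^k,u^*,v^*)=z_{k+1}+d_k-t_kD_{k+1}+\Lambda([\nu_k]_+-\xi_k).$$

Also $t_kD_{k+1}\ge2d_{k+1}$. □

## 3. Convergence Results

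We begin with the global result. Until the end of the proof of Theorem 1, assume (a) and $t_{k+1}\le t_k/2$, and normalize $F^*=0$. Put $\epsilon_k=\sqrt{t_k}$, and choose $k_0$ with $c\epsilon_{k_0}\le1/6$. For $k\ge k_0$ we then have

$$ct_k\le\epsilon_k/6,\qquad \epsilon_{k+1}\le\epsilon_k/\sqrt2,\qquad \xi_{k+1}\le[M_k]_+/2. \tag{9}$$

Taking feasible points with $F(x)\to0$ in (5) gives

$$M_k\le ct_k+\max\{-z_k,\xi_k\}. \tag{10}$$

Call an index $k\ge k_0$ a *jump* if $M_k>\xi_k+\epsilon_k$.

**Lemma 1.** *Let $k$ be a jump, and suppose that $k+1,\dots,k+p$ are not jumps, where $p\ge0$. Then $z_k<0$, $M_k\le|z_k|+\epsilon_k$, and*

$$z_k+2^{-p}M_k-(6+2c)\epsilon_k(1+|z_k|)\ \le\ z_{k+p+1}\ \le\ z_k+2M_k+5\epsilon_k. \tag{11}$$

*Proof.* At a jump, (10) forces $\epsilon_k<M_k\le ct_k-z_k$. This proves the first two assertions.

Put $h=k+p$ and $\zeta=z_k+M_k$. For $k<s\le h$, we have $[M_s]_+\le[M_{s-1}]_+/2+\epsilon_s$. Summing gives

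$$\sum_{s=k+1}^h[M_s]_+\le M_k+2\sum_{s>k}\epsilon_s\le M_k+5\epsilon_k.$$

Since $z_{s+1}\le z_s+M_s$, it follows that

$$z_{s+1}-\zeta\le M_k+5\epsilon_k,\qquad k\le s\le h. \tag{12}$$

This proves the upper bound in (11).

For the lower bound, first let $p\ge1$. Put $\tau=\tau_{k,h}$ and $\omega=\tau/t_k$, so that $\omega\le1/3$. We have $\log^+V_{k+1}\le M_k/t_k$, and

$$\log^+V_{s+1}\le\log^+V_s+\epsilon_s/t_s,\qquad k<s\le h.$$

The weights $\tau/t_s$, $k<s\le h$, sum to $1-\omega$. Hence the second entry of the maximum in (7) is less than

$$\omega M_k+(1-\omega)\frac{\epsilon_k}{\sqrt2}+(1-\omega)(M_k-\epsilon_k)<M_k-\frac{\epsilon_k}6\le M_k-ct_k.$$

Therefore (7) must hold through its first entry, that is, $\bar z_{k,h}\ge\zeta-ct_k$. Multiplication by $t_h/\tau\le2$ yields

$$z_{h+1}-\zeta\ge-2ct_k-\sum_{s=k}^{h-1}\frac{t_h}{t_s}(z_{s+1}-\zeta).$$

The coefficients in this sum total at most $1-2^{-p}$. By (12),

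$$z_{h+1}\ge\zeta-(1-2^{-p})M_k-6\epsilon_k=z_k+2^{-p}M_k-6\epsilon_k.$$

Now let $p=0$. Choose a feasible $\tilde x$ with $F(\tilde x)\le1$. Put $\sigma=c\epsilon_k\le1/6$ and $x=(1-\sigma)x^k+\sigma\tilde x$. By convexity and Proposition 1,

$$Q_j^k(x)\le(1-\sigma)M_k+\sigma\xi_k<M_k-ct_k,\qquad P_i^k(x)\le(1-\sigma)\mu_k+\sigma(1+|z_k|).$$

By (5), the last upper bound is at least $M_k-ct_k$. Thus

$$\mu_k\ge M_k-2ct_k-2\sigma(1+|z_k|),$$

which implies (11). □

Define

$$e_k=\epsilon_k+\xi_k+|z_k|+d_k.$$

Put $J_k=M_k$ if $k$ is a jump, and $J_k=0$ otherwise. The next lemma shows that only jumps can prevent linear convergence.

**Lemma 2.** *There are $C_1,C_2>0$ and $q_0\in(0,1)$ with the following properties. If $k$ and $k'=k+p+1$ are consecutive jumps, then*

$$|z_{k'}|+2^{-p}M_k\le|z_k|+C_1\epsilon_k. \tag{13}$$

*For all $h\ge k\ge k_0$,*

$$e_h\le C_2q_0^{h-k}e_k+C_2\sum_{s=k}^{h-1}q_0^{h-1-s}J_s. \tag{14}$$

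*Proof.* For consecutive jumps, both estimates are negative. So (11) gives

$$1+|z_{k'}|\le\big(1+(6+2c)\epsilon_k\big)(1+|z_k|).$$

Since $\sum\epsilon_k<\infty$, the numbers $|z_k|$ are bounded along the jumps. Inequality (13) now follows from (11).

The numbers $M_k$ are also bounded along the jumps. By the upper bound in (11), $z_k$ is bounded above after the first jump. If there are no jumps, then $[M_s]_+\le[M_{s-1}]_+/2+\epsilon_s$ shows that $\sum[M_s]_+<\infty$. In either case $z_k\le Z$ for all $k$ and some $Z>0$.

Suppose that $z_k>0$, and put $\sigma=z_k/(2Z+2F(\hat x))$. Apply (5) to $(1-\sigma)x+\sigma\hat x$, where $x$ is feasible and $F(x)\to0$. We obtain

$$M_k\le ct_k+\max\{-z_k/2,\ \xi_k+\sigma g(\hat x)\}\le\epsilon_k+\xi_k-\gamma z_k,$$

where $\gamma=\min\{1/2,\ -g(\hat x)/(2Z+2F(\hat x))\}>0$. For $z_k\le0$, (10) gives $z_{k+1}\le\xi_k+\epsilon_k$.

Combine these bounds with (8), (9) and $[M_k]_+\le\xi_k+\epsilon_k+J_k$. Since $L(x^k,u^*,v^*)\ge0$, we get

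$$\begin{aligned}
\epsilon_{k+1}&\le\epsilon_k/\sqrt2,\\
\xi_{k+1}&\le(\xi_k+\epsilon_k+J_k)/2,\\
[z_{k+1}]_+&\le(1-\gamma)[z_k]_++\xi_k+\epsilon_k,\\
2d_{k+1}+[z_{k+1}]_-&\le d_k+[z_k]_++(1+\Lambda)(\xi_k+\epsilon_k)+\Lambda J_k.
\end{aligned}$$

Thus the vector $(\epsilon_k,\xi_k,[z_k]_+,d_k,[z_k]_-)$ satisfies a linear inequality with input $J_k$. Its matrix is nonnegative and lower triangular, with diagonal $1/\sqrt2,\ 1/2,\ 1-\gamma,\ 1/2,\ 0$. Iterating proves (14). □

**Theorem 1.** *Assume (a) and $t_{k+1}\le t_k/2$ for all $k$. For every run of Algorithm 1, with any $K\ge1$ and any initial data, there are $C>0$ and $q\in(0,1)$ such that*

$$|z_k-F^*|+|F(\bar x^k)-F^*|+[g(\bar x^k)]_++\big(L(x^k,u^*,v^*)-F^*\big)\le Cq^k.$$

*If all $f_i$ are strongly convex, then $x^k$ converges R-linearly to the unique solution of (1).*

*Proof.* We first prove that $e_k$ cannot grow by more than a fixed factor. Fix $k\ge k_0$. If there is a jump $k_1\ge k$, take the first one. Then $|z_{k_1}|\le C_2e_k$ by (14).

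Sum (13) over consecutive jumps, starting at $k_1$, and use $M_s\le|z_s|+\epsilon_s$ at jumps. There is a constant $C_3$, independent of $k$, such that

$$J_s\le C_3e_k\quad(s\ge k),\qquad \sum_s2^{-p(s)}J_s\le C_3e_k. \tag{15}$$

The sum runs over the jumps $s\ge k$ that have a successor, and $p(s)$ counts the indices strictly between $s$ and that successor. By (14) and (15), there is $C_4\ge1$ such that

$$e_h\le C_4e_k\qquad(h\ge k\ge k_0). \tag{16}$$

Next we find $T$ such that $e_{k+T}\le e_k/2$ for all $k\ge k_0$. Fix an integer $p\ge1$ with $C_2C_4q_0^p\le1/(2C_4)$, and consider the indices $k,\dots,k+T-1$.

If they include $p$ consecutive indices that are not jumps, then (14) and (16) give $e_h\le e_k/(2C_4)$ for some $h\in[k,k+T]$.

Otherwise, every jump in this range except the last has $p(s)<p$. By (15),

$$\sum_{s=k}^{k+T-1}J_s\le(2^p+1)C_3e_k.$$

Summing (14) gives $\sum_{h=k+1}^{k+T}e_h\le C_5e_k$, with $C_5$ independent of $k$ and $T$. Choose $T\ge2C_4C_5$. Again $e_h\le e_k/(2C_4)$ for some $h\in[k,k+T]$.

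In both cases (16) yields $e_{k+T}\le e_k/2$. Hence $e_k=O(q^k)$ for some $q\in(1/2,1)$.

By (10), $[M_k]_+\le e_k$ for $k\ge k_0$. So (8) gives $L(x^k,u^*,v^*)=O(q^k)$. From (6),

$$F(\bar x^k)\le\sum_{s=0}^k2^{s-k}|z_{s+1}|+t_k\max_i|\log u_i^0|,\qquad g(\bar x^k)\le[M_k]_++t_k\max_j|\log v_j^0|.$$

Both right sides are $O(q^k)$. Also $F(\bar x^k)\ge-\Lambda[g(\bar x^k)]_+$ by (3). This proves the estimate.

If all $f_i$ are strongly convex, so is $L(\cdot,u^*,v^*)$. Its minimum value $F^*$ is attained at the solution of (1), and the last assertion follows. □

We now turn to the exact local rate. Assume (b)-(e) and $t_{k+1}=\eta t_k$ with any $\eta\in(0,1)$. Normalize $z^*=0$. Define rescaled multipliers by

$$\lambda^0=v^0,\qquad \lambda^{k+1}=e^{-\mu_k/t_k}v^{k+1}.$$

With $z_{-1}=z_0$ and $\rho_k=\eta(z_k-z_{k-1})$, we have $v^k=e^{\rho_k/t_k}\lambda^k$. Put

$$y^k=(u^k,\lambda^k),\qquad y^*=(u^*,v^*),\qquad \pi_k=t_k\|y^k-y^*\|,\qquad \alpha=\frac\Lambda{1+\Lambda}.$$

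For $Y>1$, let $\mathcal Y$ consist of the positive pairs $y=(u,\lambda)$ with $\sum_iu_i=1$ whose entries are at most $Y$ and whose entries indexed by $I_1,I_2$ are at least $1/Y$. Take $Y$ so large that $\mathcal Y$ contains $y^0$ and all positive normalized pairs near $y^*$.

**Lemma 3.** *There are a closed ball $U$ centered at $x^*$ and constants $C,\delta_0>0$ with the following property. Suppose that $y^k\in\mathcal Y$, that $|z_k|+|\rho_k|+t_k\le\delta_0$, and that $x^k$ minimizes $G(\cdot,u^k,v^k,z_k,t_k)$ over $U$. Then $x^k$ is interior to $U$. With $\zeta=z_k+\rho_k$,*

$$\|x^k-x^*\|+\|y^{k+1}-y^*\|+|z_{k+1}|\le C(|\zeta|+\pi_k), \tag{17}$$

$$|z_{k+1}-\alpha\zeta|\le C(\pi_k+t_k|\zeta|+\zeta^2). \tag{18}$$

*Proof.* Drop the index $k$, and mark updated quantities by a prime. The standard second order sufficiency theorem (see [2]) applies to the problem formed by the active functions. It gives a ball $U$ in which $x^*$ is the only point where all active functions are nonpositive.

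Let $|z|+|\rho|+t\to0$ with $y\in\mathcal Y$. Comparison of $G$ at $x$ and at $x^*$ shows that every active function is at most $o(1)$ at $x$. Thus $x\to x^*$, so $x$ is eventually interior, and $z'\to0$. Stationarity and (4) become

$$\begin{gathered}
\nabla_xL(x,u',\lambda')=0,\qquad \sum_iu_i'=1,\\
f_i(x)=z'+t\log(u_i'/u_i),\qquad g_j(x)=z'-\zeta+t\log(\lambda_j'/\lambda_j).
\end{gathered} \tag{19}$$

Every inactive entry of $y'$ is therefore at most $e^{-c_0/t}$ times the corresponding entry of $y$, for some $c_0>0$. These entries are $O(\pi)$. The first two equations of (19), together with (d), now give $y'\to y^*$.

Let $\Delta$ consist of $\Delta x=x-x^*$, $z'$, and the active entries $(\Delta u,\Delta\lambda)$ of $y'-y^*$. Linearize (19), evaluating all derivatives at $(x^*,y^*)$. Each of the expressions

$$\nabla_x^2L\,\Delta x+\sum_{I_1}\Delta u_i\nabla f_i+\sum_{I_2}\Delta\lambda_j\nabla g_j,\qquad \sum_{I_1}\Delta u_i,$$

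$$\nabla f_i^T\Delta x-z'\quad(i\in I_1),\qquad \nabla g_j^T\Delta x-z'\quad(j\in I_2)$$

has size $O(|\zeta|+\pi)+o(\|\Delta\|)$.

This linear map of $\Delta$ is injective. Indeed, suppose that all the expressions vanish. Weighting the last two groups by $u_i^*,v_j^*$ gives $(1+\Lambda)z'=0$. Multiplying the first expression by $\Delta x^T$ and using (e) gives $\Delta x=0$. Then (d) gives $\Delta u=0$ and $\Delta\lambda=0$. This proves (17).

Finally, $L(x,u^*,v^*)=O(\|\Delta x\|^2)$ by (b), while (19) gives

$$L(x,u^*,v^*)=(1+\Lambda)z'-\Lambda\zeta+O(\pi+t\|y'-y^*\|).$$

Together with (17), this proves (18). □

The leading part of (18) is the recursion $z_{k+1}=\alpha\big(z_k+\eta(z_k-z_{k-1})\big)$. Let $r$ be the largest modulus of a root of its characteristic polynomial

$$\chi(w)=w^2-\alpha(1+\eta)w+\alpha\eta.$$

We have $\chi(1)=1-\alpha>0$ and $\chi(\eta)=\eta^2(1-\alpha)>0$, and the roots have product $\alpha\eta$. Real roots are therefore positive and lie on the same side of $1$ and of $\eta$. Complex roots have modulus $\sqrt{\alpha\eta}$. In both cases,

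$$0<r<1,\qquad \operatorname{sign}(r-\eta)=\operatorname{sign}(\alpha-\eta). \tag{20}$$

**Theorem 2.** *Assume (b)-(e), and fix $\eta\in(0,1)$ and $u^0,v^0$ as in Step 1. There are a closed ball $U$ centered at $x^*$ and $\varepsilon>0$ such that the following holds. Suppose that $t_{k+1}=\eta t_k$, that Step 2 minimizes $G$ exactly over $U$, and that*

$$0<|z_0-z^*|\le\varepsilon,\qquad t_0\le\varepsilon|z_0-z^*|.$$

*(i) Then $(x^k,u^k,\lambda^k,z_k)\to(x^*,u^*,v^*,z^*)$, and*

$$\limsup_k\|x^k-x^*\|^{1/k}=\limsup_k|z_k-z^*|^{1/k}=r>0.$$

*In particular, convergence is not superlinear.*

*(ii) We have $v^k\to v^*$ if and only if $\Lambda<\eta/(1-\eta)$. If $\Lambda>\eta/(1-\eta)$, then*

$$\limsup_k|\log V_k|^{1/k}=r/\eta>1.$$

*Proof.* Put

$$s_k=\begin{pmatrix}z_k\\z_{k-1}\end{pmatrix},\qquad A=\begin{pmatrix}\alpha(1+\eta)&-\alpha\eta\\1&0\end{pmatrix},\qquad N_k=\|A^k\|,\qquad S=\|s_0\|.$$

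The sequence $N_k$ is comparable to $r^k$, or to $(k+1)r^k$ when $\chi$ has a double root. Consequently $N_{k-j}N_j\le C(j+1)N_{k+1}$ for $0\le j\le k$. Whenever Lemma 3 applies, it gives

$$s_{k+1}=As_k+w_k,\quad \|w_k\|\le C(\pi_k+t_k\|s_k\|+\|s_k\|^2),\quad \pi_{k+1}\le Ct_{k+1}(\|s_k\|+\pi_k). \tag{21}$$

Let $C_0=1+\|y^0-y^*\|$. We claim that, for small $\varepsilon$ and all $k$,

$$y^k\in\mathcal Y,\qquad \|s_k\|\le2N_kS,\qquad \pi_k\le C_0\varepsilon\eta^kN_kS.$$

These bounds hold at $k=0$. If they hold through $k$, then Lemma 3 applies at all these steps, and $\|w_j\|\le C\varepsilon(\eta^j+N_j)N_jS$ for $j\le k$. Hence

$$\|s_{k+1}-A^{k+1}s_0\|\le C\varepsilon N_{k+1}S\sum_{j\ge0}(j+1)(\eta^j+N_j)\le C'\varepsilon N_{k+1}S. \tag{22}$$

This gives the bound on $s_{k+1}$. The bound on $\pi_{k+1}$ follows from (21) and $t_0\le\varepsilon^2$. Membership in $\mathcal Y$ follows from (17). The claim is proved, and in particular $w_k,\pi_k=o(N_k)$.

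The vector $s_0=z_0(1,1)^T$ is not an eigenvector of $A$, since $\chi(1)\ne0$. Thus $s_0,As_0$ form a basis, and

$$N_kS\le C(\|A^ks_0\|+\|A^{k+1}s_0\|)\le C'\|A^ks_0\|,$$

with constants independent of $z_0$. For small $\varepsilon$, (22) shows that $\|s_k\|$ is comparable to $N_kS$. This proves the rate for $z_k$.

Inequality (17) gives convergence of $x^k$ and $y^k$, and the upper bound on the rate of $x^k$. For an active $i$, equation (19) gives

$$|z_{k+1}|\le C\|x^k-x^*\|+o(N_k).$$

This supplies the matching lower bound and proves (i).

For (ii), note that

$$(\mu_k,\mu_{k-1})^T=(A-I)s_k+w_k,$$

and $A-I$ is invertible. Thus $|\mu_k|+|\mu_{k-1}|$ is eventually comparable to $N_kS$. Now $v^{k+1}=e^{\mu_k/t_k}\lambda^{k+1}$, where $\lambda^k\to v^*\ne0$. So $v^k\to v^*$ exactly when $r<\eta$, and $|\log V_k|$ has the stated growth when $r>\eta$. By (20), these cases are $\Lambda<\eta/(1-\eta)$ and $\Lambda>\eta/(1-\eta)$, respectively. □

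**Corollary 1.** *Assume (a)-(e), with all $f_i$ strongly convex. If $K=1$ and $t_{k+1}=\eta t_k$ with $\eta\le1/2$, then $\limsup_k\|x^k-x^*\|^{1/k}\le r$ from every start.*

*Proof.* By Theorem 1, $x^k\to x^*$ and $z_k\to z^*$, so $\rho_k\to0$. By (19), the inactive entries of $y^k$ tend to zero, and (d) gives $y^k\to y^*$. Hence (17) and (21) hold for all large $k$.

Given $r'>r$, choose a norm $|\cdot|$ on $\mathbb R^2$ in which $A$ has norm less than $r'$. For large $\Gamma$, (21) shows that $|s_k|+\Gamma\pi_k$ eventually decreases by the factor $r'$ at each step. Apply (17) and let $r'\downarrow r$. □

## 4. An Oscillating Example

We now show that Theorem 1 fails for every constant ratio above $1/2$.

**Theorem 3.** *Let $\eta\in(1/2,1)$ and $\theta=\eta/(1-\eta)$. There is a problem (1) with $n=m=l=2$, given by strongly convex quadratic functions and satisfying (a)-(e), with the following property. Fix any $K\ge1$, any $u^0,v^0$ as in Step 1, and any $z_0\le-\theta$. For all sufficiently small $t_0$, every run with $t_{k+1}=\eta t_k$ satisfies*

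$$\inf_k\|x^k-x^*\|>0,\qquad \liminf_kz_k<F^*,\qquad \limsup_kg(\bar x^k)>0.$$

*Proof.* Put $B=4\theta^2$ and $\kappa=(1-\eta)\eta^{p-1/2}$. We will choose a large integer $p\ge2$ and then a small $\delta\in(0,1)$. The functions are

$$\begin{aligned}
f_1(x)&=\delta\big((x_1-1)^2+x_2^2\big),& f_2(x)&=x_2-B+\delta\|x\|^2,\\
g_1(x)&=x_1^2-\kappa+\delta(x_2-5B)^2,& g_2(x)&=\delta(\|x\|^2-1).
\end{aligned}$$

For small $\delta$, the origin is a Slater point, and $f_2<0\le f_1$ on the feasible set. The solution is therefore the projection of $(1,0)$ onto that set. As $\delta\to0$, it tends to $(\sqrt\kappa,0)$. Only $f_1$ and $g_1$ are active there, and both have nonzero gradients. Conditions (a)-(e) follow, and $F^*\ge0$.

*Choice of $p$.* For $|b|\le\eta^p$, put $\beta=1+b+\eta^{p+1/2}$ and

$$\beta_k=\beta\eta^k-\eta^{p-1/2},\qquad S_k=\sum_{j=1}^k\beta_j,\qquad R_k=\sum_{j=1}^k\eta^{k+1-j}S_j,$$

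with $S_0=R_0=0$. Then $\beta_0=1+b-\kappa$ and $\beta_k=\eta\beta_{k-1}-\kappa$. Also

$$S_k=\beta\theta(1-\eta^k)-k\eta^{p-1/2}.$$

As $p\to\infty$, we have $\beta\to1$ and $R_{p-1}\to\theta^2$, uniformly in $b$. Since $\theta>1$, we can fix $p$ so that, for all $|b|\le\eta^p$,

$$\begin{gathered}
1+\eta^p<\theta,\qquad \beta<2,\qquad \kappa<(1-\eta)^2/4,\\
\beta_{p-1}>0>\beta_p,\qquad \theta<R_{p-1}<2\theta^2.
\end{gathered} \tag{23}$$

These strict inequalities have margins that are uniform in $b$. Moreover, $0\le S_k\le2\theta$ for $k\le p-1$, and $|\eta\beta_p|<\eta^{p+1/2}$. Below, the constants in $O(\cdot)$ depend only on $\eta$ and $p$.

*Reduction to the exponents.* Suppose that $t_0\le\delta^3/\log(4K)$. The function $H_k-\delta\|\cdot\|^2$ is convex. By (5), $x^k$ is therefore within distance $\delta$ of the minimizer of $H_k$.

Write $a_i=t_k\log u_i^k$ and $b_j=t_k\log v_j^k$. The updates are

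$$\begin{gathered}
z_{k+1}=\max_i\{a_i+f_i(x^k)\}+O(t_k),\\
a_i'=\eta(a_i+f_i(x^k)-z_{k+1}),\qquad b_j'=\eta(b_j+g_j(x^k)).
\end{gathered}$$

Consider the conditions

$$-\delta\le a_1\le0,\quad -B\le a_2\le0,\quad |b_1|\le\eta^p,\quad |b_2|\le36\theta B^2\delta,\quad z\le-\theta. \tag{24}$$

They hold initially when $t_0$ is small. We show that, whenever they hold, they hold again $p+1$ steps later. Number these steps $0,\dots,p$, and use the starting value of $b_1$ as $b$. Table 1 summarizes the cycle.

| step | largest exponents | $x^k$ | $z_{k+1}$ |
|---|---|---|---|
| $0$ | $P_1$ | $(1,0)$ | $0$ |
| $1\le k\le p-1$ | $P_2,\ Q_1$ | $(0,\ B-a_2+S_k)$ | $S_k$ |
| $p$ | $Q_2$ | $(0,0)$ | $-R_{p-1}$ |

*Table 1: One cycle, with errors $O(\delta)$*

All the points constructed below have norm at most $6B$, so $|g_2|\le36B^2\delta$ at them. Since $\eta(\theta+1)=\theta$, the bound on $b_2$ in (24) is preserved at every step.

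*Step $0$.* The point $(1,0)$ minimizes $P_1$, with value $a_1-z\ge\theta-\delta$. At this point,

$$P_2\le-B+\delta-z,\qquad Q_1=\beta_0+O(\delta),\qquad Q_2=O(\delta).$$

By (23), all three are smaller than $P_1$. Hence $(1,0)$ minimizes $H_0$. After the update, the following relations hold with $k=1$:

$$z_k=S_{k-1}+O(\delta),\quad a_1=-R_{k-1}+O(\delta),\quad b_1=\eta\beta_{k-1}+O(\delta),\quad -2B\le a_2\le0. \tag{25}$$

*Steps $1\le k\le p-1$.* Assume (25). On the segment $x_1=0$, $0\le x_2\le5B$, we have

$$P_2=x_2-B+a_2-S_{k-1}+O(\delta),\qquad Q_1=\beta_k+O(\delta).$$

The first function is strictly increasing and the second is strictly decreasing. They meet at

$$x_2=B-a_2+S_k+O(\delta)\in(0,5B).$$

Their gradients there point in opposite vertical directions. So this point minimizes $\max\{P_2,Q_1\}$. At this point $P_1\le O(\delta)$ and $Q_2=O(\delta)$, whereas $\beta_k\ge\beta_{p-1}>0$. It therefore minimizes $H_k$.

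The update gives $z_{k+1}=S_k+O(\delta)$ and $a_2'=O(\delta)$. Since $R_k=\eta(R_{k-1}+S_k)$, relations (25) hold at $k+1$.

*Step $p$.* The origin minimizes $Q_2$, with value $O(\delta)$. The values of $P_1,P_2,Q_1$ there are, up to $O(\delta)$,

$$-R_{p-1}-S_{p-1},\qquad -B-S_{p-1},\qquad \beta_p.$$

These are negative with fixed margins, so the origin minimizes $H_p$.

Since $R_{p-1}<B$, the first objective has the larger exponent. Thus $u_1^{p+1}\ge1/2$, which gives $-\delta\le a_1'\le0$. The other updates are

$$z_{p+1}=-R_{p-1}+O(\delta),\qquad a_2'=\eta(R_{p-1}-B)+O(\delta),\qquad b_1'=\eta\beta_p+O(\delta).$$

For small $\delta$, conditions (24) hold again. The cycle therefore repeats forever.

The first coordinate of every iterate is within $\delta$ of $0$ or $1$, while that of $x^*$ is close to $\sqrt\kappa$. This proves the first assertion. At the beginning of every cycle, $z_k\le-\theta<F^*$.

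At the same indices, $x^k$ has weight at least $1-\eta$ in $\bar x^k$. So the first coordinate of $\bar x^k$ is at least $1-\eta-2\delta$. By (23), $g_1(\bar x^k)\ge(1-\eta)^2/4$ when $\delta$ is small. □

Theorems 1 and 3 give the following characterization.

**Corollary 2.** *The iterates of the algorithm of [5] converge to the solution from every start, on every problem satisfying (a) with strongly convex objective functions, if and only if $\eta\le1/2$.*

**Remark 2.** The local factor $r$ tends to $\Lambda/(1+\Lambda)$ as $\eta\to0$. This is the factor of the basic fixed point level iteration, compare [3]. The smallest value of $r$ is $1-(1+\Lambda)^{-1/2}$, attained when $\chi$ has a double root, at

$$\eta=\frac{\sqrt{1+\Lambda}-1}{\sqrt{1+\Lambda}+1}.$$

Thus the multipliers accelerate the level iteration. The locally best ratio lies in the globally safe range exactly when $\Lambda\le8$.

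**Remark 3.** If $\Lambda\ge1$, no $\eta\le1/2$ makes $v^k$ converge to $v^*$ in the setting of Theorem 2. The vectors $\lambda^k$ should be used as multiplier estimates instead.

**Remark 4.** The terminal values of $1/t$ reported in [5] suggest that $\eta=1/1.1$ was used there. For example, $9.189946\approx2\cdot1.1^{16}$ after 16 iterations, and $1.628055\approx0.2\cdot1.1^{22}$ after 22. Theorem 2 gives local convergence for this ratio, while Theorem 3 shows that it is not safe on all convex problems.

**Remark 5.** We do not claim that the MLF algorithm is faster than the classical exponential multiplier method. The constants in Theorem 1 are not explicit, and for merely convex problems that theorem does not assert convergence of the unaveraged iterates.
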